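# Byzantine-Resilient Federated Zero-Order Optimization under Adversarially Selected Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

CyBeR-0 trains a model by taking trimmed means of directional derivatives along $k$ shared random directions. We show that an adversary who discards all but a fraction $p$ of the attempted steps can steer this model, even if no client lies. For strongly convex losses, the worst-case error is multiplied by $C_kp^{-1/k}$ as $p\to0$. We determine $C_k$ and prove that no Byzantine-resilient aggregation rule has a smaller constant. For generic losses in dimension greater than the number of clients, any prescribed model can be forced once $p$ is small enough.

## 1 Introduction

CyBeR-0, proposed by de Sá Delgado Neto, Egger, Bakshi and Bitar [1], reduces a step of federated learning to $k$ scalars per client. A shared seed determines $k$ directions, the clients report their directional derivatives, and the federator trims the extreme reports in each direction.

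The guarantees in [1] and its successor [2] assume that the directions which are *applied* have the same law as those which are *drawn*. This can fail. A step may be abandoned after a timeout, or a party to a secure computation may abort after seeing the result. An untrusted party may also try several seeds before announcing one.

We ask how much damage can be done by choosing which steps take effect. Under plain averaging of full local losses, every update is a descent direction, so selection only delays convergence. Trimming removes this property.

Suppose that all clients are truthful, a fraction $\beta$ is trimmed on each side, and the gradients have heterogeneity at most $G$. For a $\lambda$-strongly convex loss and small learning rates, we prove that the largest distance from the optimum at which the model can be held is, in the worst case,

$$
(1+o(1))\,C_k\,p^{-1/k}\sqrt{\frac{\beta}{1-\beta}}\;\frac G\lambda\qquad(p\to0).
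\tag{1}
$$

Here $C_1\approx0.73$, $C_2=\frac12\sqrt{1+\sqrt2}$, and $C_k\to1$. The upper bound holds for CyBeR-0. The lower bound holds for every rule that returns the common report whenever all but $\beta m$ of the $m$ clients agree. For $\beta\le1/3$, allowing Byzantine clients to lie as well changes (1) by at most a constant factor.

The number of directions is therefore a security parameter: keeping the error within a constant factor requires $k=\Omega(\log(1/p))$, and this suffices. At $p=1/100$, the factor $p^{-1/k}$ is about $1.07$ for $k=64$ and is $100$ for $k=1$. These values of $k$ are used in [1] for MNIST and for language models, respectively.

We also show that steering is possible on generic instances, and that one extra scalar per report lets the federator retain its best iterate up to the usual Byzantine error.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $[m]=\{1,\dots,m\}$, and $x_+=\max(x,0)$. Unless another law is specified, $Z\in\mathbb R^{d\times k}$ has independent standard Gaussian entries.

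**Federated Learning.** Client $i\in[m]$ has a continuously differentiable loss $F_i:\mathbb R^d\to\mathbb R$, computed on its full dataset. The objective $F$ is the average of these losses over the honest set $\mathcal H$. At the model $\mathbf w$, an honest client reports
$$\mathbf s_i=Z^\top\nabla F_i(\mathbf w)\in\mathbb R^k.$$
This is the case $\mu=0$ of [1], with the Gaussian directions of its implementation. For quadratic losses, it equals the two-point estimate for every $\mu>0$.

**Adversarial Model.** Fix $0\le\beta<1/2$ with $\beta m$ an integer. In the *truthful regime*, $\mathcal H=[m]$. In the *Byzantine regime*, $|\mathcal H|=(1-\beta)m$ and the remaining reports are arbitrary. In both regimes, the directions are subject to selection.

**Definition 2.1 (Selector).** Let $0<p\le1$. A law $\mathsf Q$ for $Z$ is *$p$-admissible* if $\mathsf Q(E)\le\mathbb P(E)/p$ for every event $E$. At each step, a *$p$-selector* chooses such a law, which may depend on the losses and the history.

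## 3 CyBeR-0 with Selected Directions

An aggregation rule is a measurable map $R:(\mathbb R^k)^m\to\mathbb R^k$. CyBeR-0 uses $\operatorname{TrMn}_\beta$, which deletes the $\beta m$ largest and $\beta m$ smallest values in each coordinate and averages the rest.

> **Algorithm 1.** For $t=0,1,\dots$:
> 1. Draw $Z$ from the law chosen by the selector.
> 2. Collect the reports $\mathbf s_1,\dots,\mathbf s_m$ at $\mathbf w^t$.
> 3. Set $\hat{\mathbf g}=\frac1kZR(\mathbf s_1,\dots,\mathbf s_m)$ and $\mathbf w^{t+1}=\mathbf w^t-\eta\hat{\mathbf g}$.

**Definition 3.1 (Resilience).** A rule is *resilient* if it returns $\mathbf s$ whenever at least $(1-\beta)m$ reports equal $\mathbf s$. Following [3], it is *$\kappa$-robust* if, for every set $\mathcal S$ of $(1-\beta)m$ clients with mean report $\bar{\mathbf s}$,
$$\|R(\mathbf s_1,\dots,\mathbf s_m)-\bar{\mathbf s}\|^2\le\frac{\kappa}{|\mathcal S|}\sum_{i\in\mathcal S}\|\mathbf s_i-\bar{\mathbf s}\|^2.$$

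### 3.1 Properties of the Model

**Aggregation Rules.** Every $\kappa$-robust rule is resilient. Examples include Krum and the geometric median [3]. The trimmed mean is $\kappa$-robust with $\kappa=6\beta(1-\beta)/(1-2\beta)^2$ [3, Proposition 2].

**Sources of Selection.** Choosing among $N$ independent draws gives a $(1/N)$-admissible law, by the union bound. If instead directions are redrawn until a stopping time $N$, then
$$\mathbb P(Z_N\in E)\le\sum_{n\ge1}\mathbb P(N\ge n)\,\mathbb P(E)=\mathbb E[N]\,\mathbb P(E).$$
Thus $1/p$ can be read as the expected number of attempts per step. All our attacks use this second mechanism.

## 4 Theoretical Analysis

We first bound the bias that a selector can create and derive a convergence guarantee. We then give matching attacks.

### 4.1 Preliminaries

**Assumption 4.1 (Heterogeneity).** For every $\mathbf w$,
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le G^2.$$

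**Assumption 4.2 (Strong Convexity).** $F$ is $L$-smooth and $\lambda$-strongly convex, with minimizer $\mathbf w^*$.

Let $W\sim\chi_k^2$, and define
$$
\epsilon=G\sqrt{\frac\beta{1-\beta}},\qquad q=\frac{p^{2/k}}3,\qquad
C_k=\frac1{\sqrt8}\left(\min_{t>0}\frac{\mathbb E(t+W)^{k/2+1}}{t\,\Gamma(k/2+2)}\right)^{1/k}.
$$
Lemma A.1 shows that $(2\pi(k+1))^{-1/(2k)}\le C_k\le1$.

### 4.2 Robustness Error Bound

Denote the aggregation error by $\boldsymbol\xi=R(\mathbf s_1,\dots,\mathbf s_m)-Z^\top\nabla F(\mathbf w)$.

**Theorem 4.3 (Bias under Selection).** Under Assumption 4.1, every $p$-admissible law $\mathsf Q$ and every unit vector $\mathbf v$ satisfy
$$
\big|\mathbb E_{\mathsf Q}\langle Z^\top\mathbf v,\boldsymbol\xi\rangle\big|\le\Delta\,\mathbb E_{\mathsf Q}\|Z^\top\mathbf v\|^2,
\qquad
\mathbb E_{\mathsf Q}\|Z^\top\mathbf v\|^2\ge kq,
$$
with the following values of $\Delta$.

(i) For CyBeR-0 in the truthful regime, $\Delta=C_kp^{-1/k}\epsilon+G\sqrt{2\beta/(1-2\beta)}$.

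(ii) For a $\kappa$-robust rule in the Byzantine regime, $\Delta=2p^{-1/k}\sqrt\kappa\,G$.

See Appendix A.1 for the proof.

### 4.3 Convergence Analysis

**Theorem 4.4 (Convergence).** Suppose that Assumptions 4.1 and 4.2 hold, in either case of Theorem 4.3. For a sufficiently large universal constant $C$, put
$$\tau=\frac{C\,(d+k+\log\frac1p)(k+\log\frac1p)}{k^2},\qquad\eta_0=\frac{\lambda q}{2L^2\tau}.$$
For every $p$-selector and every $0<\eta\le\eta_0$,
$$
\mathbb E\|\mathbf w^T-\mathbf w^*\|\le\sqrt{\frac L\lambda}\,(1-\eta\lambda q)^{T/2}\|\mathbf w^0-\mathbf w^*\|+\left(1+\sqrt{\frac{2\eta}{\eta_0}}\right)\frac\Delta\lambda.
$$

See Appendix A.2 for the proof.

Case (i) gives the upper bound in (1). It also gives $\Delta=0$ when $\beta=0$, so averaging truthful reports converges to the optimum for every $p>0$.

### 4.4 Steering the Model

**Definition 4.5 (Holding).** The model *can be held within $\delta$ of $\mathbf y$* if there are $c,C>0$, independent of $\eta$, with the following property. For every sufficiently small $\eta$, some $p$-selector ensures, with probability at least $1-e^{-c/\eta}$, that
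$$\|\mathbf w^t-\mathbf y\|\le\delta\qquad\text{for all }C/\eta\le t\le e^{c/\eta}.$$

**Theorem 4.6 (Sharp Lower Bound).** Fix $d\ge3$, $k$, $m$, $\beta>0$, $G>0$, $\lambda>0$ and $\zeta\in(0,1)$. There are smooth losses, a point $\mathbf w^0$ of some norm $\rho>0$, and $p_0>0$ such that the following hold in the truthful regime.

1. Assumption 4.1 holds. Every $F_i$ is minimized at $\mathbf0$ and has Hessian between $\lambda I$ and $(1+\zeta)\lambda I$.
2. Let $R$ be any resilient rule and let $p\le p_0$. Starting from $\mathbf w^0$, the model can be held within $2\rho$ of any $\mathbf y\in\{0\}^2\times\mathbb R^{d-2}$ satisfying
$$\|\mathbf y\|\le(1-\zeta)\,C_kp^{-1/k}\epsilon/\lambda.$$

See Appendix A.3 for the proof.

Since $\rho$ does not depend on $p$, this completes (1). The instance resembles a Penrose staircase: along a closed loop, all but $\beta m$ clients agree at each point that the same way round is downhill. The selector converts motion around this loop into motion away from the optimum.

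The proof uses only resilience, so it covers randomized and history-dependent rules that retain this property at every step. Declaring $\beta m$ of the clients Byzantine increases the heterogeneity by at most a factor $\sqrt2$. Hence case (ii) of Theorem 4.3 is also tight up to a universal factor for CyBeR-0 with $\beta\le1/3$.

Steering does not require specially constructed losses. For $d\ge m$, let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $J(\mathbf w)=[\nabla F_1(\mathbf w),\dots,\nabla F_m(\mathbf w)]$. When $J(\mathbf w)$ has rank $m$, set
$$\omega(\mathbf w)=\prod_{j=1}^m\frac{\sigma_m}{\sigma_j}.$$

**Theorem 4.7 (Generic Steering).** Consider a $\kappa$-robust rule with $\beta>0$ in the truthful regime. There is $c=c(m,k,\kappa)>0$ with the following property. Suppose that $J$ has rank $m$ and $\omega\ge\omega_0>0$ along a polygonal path from $\mathbf w^0$ to $\mathbf y$. If $p\le c\,\omega_0^k$, then the model can be held within any $\delta>0$ of $\mathbf y$.

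See Appendix A.4 for the proof. Convexity is not needed, and the selector only has to inspect the current model and the tentative update.

**Corollary 4.8.** Let $d>m$ in the setting of Theorem 4.7.

(a) Fix $\mathbf w^0$, $\mathbf y$ and losses with locally Lipschitz gradients. For almost every choice of linear functions added to these losses, the model can be held arbitrarily close to $\mathbf y$ once $p$ is small enough.

(b) Let $F_i(\mathbf w)=\frac12\|\mathbf w-\mathbf x_i\|^2$. Suppose that $\mathbf w^0-\mathbf x_1,\dots,\mathbf w^0-\mathbf x_m$ and a unit vector $\mathbf v$ are linearly independent. There is $c'>0$, independent of $p$ and $r$, such that the model can be held arbitrarily close to $\mathbf w^0+r\mathbf v$ whenever $0\le r\le c'p^{-1/k}-1$.

Part (b) applies almost surely to mean estimation from IID data with a density. The exponent in (1) therefore already occurs with IID clients, as studied in [1].

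### 4.5 A Safeguard

Suppose that each client also reports its loss $\ell_i^t$ at $\mathbf w^t$, for $0\le t\le T$. Say that $s$ *beats* $t$ if $\operatorname{TrMn}_\beta\{\ell_i^s-\ell_i^t:i\in[m]\}<0$, breaking ties by index. Let $\hat t$ be an index with the most wins. Its model can be rebuilt from the logged seeds and aggregates.

**Proposition 4.9.** Under Assumptions 4.1 and 4.2, put $\mathcal E(\mathbf w)=\sqrt{2(F(\mathbf w)-F(\mathbf w^*))/\lambda}$. In the Byzantine regime, for arbitrary iterates,
$$\|\mathbf w^{\hat t}-\mathbf w^*\|\le\mathcal E(\mathbf w^{\hat t})\le\min_{t\le T}\mathcal E(\mathbf w^t)+\frac{4\sqrt\kappa\,G}\lambda,$$
where $\kappa$ is the robustness coefficient of the trimmed mean.

See Appendix A.5 for the proof. The safeguard needs no knowledge of $p$, $G$ or $\lambda$. It preserves progress already made, but does not prevent a selector from stalling.

## 5 Related Work

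**Zero-Order and Sketched Learning.** Egger, Bakshi and Bitar [2] extend CyBeR-0 to heterogeneous, non-convex losses and general robust rules. Shestakov, Aletov and Beznosikov [4] combine fresh random sketches with a trusted reference gradient. Both analyze directions with their nominal law, corresponding to $p=1$.

**Byzantine Resilience.** Yang, Shi and Li [5] show that $\beta/(1-\beta)$ is the optimal squared-error coefficient of a robust rule when no client lies, and that the trimmed mean attains it. Chen, Zhang and Huang [6] treat intermediate numbers of Byzantine clients. The scale $\epsilon$ comes from [5]. We are not aware of earlier bounds on its amplification by selection.

**Agenda Control.** The idea that ordering pairwise decisions can lead a majority anywhere is due to McKelvey [7], and its local differential form to Schofield [8]. Theorem 4.7 is a quantitative counterpart for robust aggregation with random proposals. Proposition 4.9 applies Landau's theorem on tournaments [9], which is closely related to Miller's uncovered set [10].

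**Selection Attacks and Proof Tools.** Shumailov et al. [11] manipulate SGD by reordering data. Our attacks need no minibatch noise. The loss of conditioning under erasures is studied in frame theory [12]. The threshold argument in Appendix A.1 uses the variational formula for conditional value-at-risk [13], and Lemma A.2 follows Hajek's drift method [14].

## 6 Conclusion

Resilient aggregation makes zero-order training vulnerable to the selection of its steps. We determined the resulting error to its leading constant for truthful clients and showed that the trimmed mean is optimal among resilient rules. A failed step should be retried with the same directions. If redrawing is unavoidable, about $\log(1/p)$ directions should be accepted or rejected together.

Our lower bounds concern sufficiently small learning rates. The exact constant when clients also lie remains open.

## References

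[1] A. de Sá Delgado Neto, M. Egger, M. Bakshi and R. Bitar, "Communication-efficient Byzantine-resilient federated zero-order optimization," arXiv:2406.14362, 2024.

[2] M. Egger, M. Bakshi and R. Bitar, "Byzantine-resilient zero-order optimization for communication-efficient heterogeneous federated learning," arXiv:2502.00193, 2025.

[3] Y. Allouah et al., "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[4] A. Shestakov, V. Aletov and A. Beznosikov, "On Johnson-Lindenstrauss transforms for Byzantine-robust optimization," arXiv:2610.27989, 2026.

[5] Y.-R. Yang, C.-W. Shi and W.-J. Li, "On the tension between Byzantine robustness and no-attack accuracy in distributed learning," *ICML*, 2025.

[6] Z. Chen, S. Zhang and H. Huang, "Trade-off in estimating the number of Byzantine clients in federated learning," arXiv:2510.04432, 2025.

[7] R. McKelvey, "Intransitivities in multidimensional voting models and some implications for agenda control," *J. Econ. Theory*, 1976.

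[8] N. Schofield, "Instability of simple dynamic games," *Rev. Econ. Stud.*, 1978.

[9] H. Landau, "On dominance relations and the structure of animal societies: III," *Bull. Math. Biophys.*, 1953.

[10] N. Miller, "A new solution set for tournaments and majority voting," *Amer. J. Polit. Sci.*, 1980.

[11] I. Shumailov et al., "Manipulating SGD with data ordering attacks," *NeurIPS*, 2021.

[12] M. Fickus and D. Mixon, "Numerically erasure-robust frames," *Linear Algebra Appl.*, 2012.

[13] R. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, 2000.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

## A Proofs

Throughout, $\Sigma$ is the empirical covariance of the honest gradients at $\mathbf w$. Assumption 4.1 says that $\operatorname{tr}\Sigma\le G^2$.

### A.1 Proof of Theorem 4.3

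For $\mathbf x,\mathbf b\in\mathbb R^k$, let $X(\mathbf x,\mathbf b)=\|\mathbf b\|^2-\|\mathbf x-\mathbf b\|^2$. Then
$$X(2\gamma\mathbf a,\mathbf b)=4\gamma\big(\langle\mathbf a,\mathbf b\rangle-\gamma\|\mathbf a\|^2\big),\tag{2}$$
and, for $t\ge0$, integration in polar coordinates gives
$$\int(t+X(\mathbf x,\mathbf b))_+\,d\mathbf x=\frac{\pi^{k/2}}{\Gamma(k/2+2)}(t+\|\mathbf b\|^2)^{k/2+1}.\tag{3}$$

Let $\nu$ be the product of Lebesgue measure in $\mathbf x$ and standard Gaussian measure in $\mathbf b$. Put $H(t)=\int(t+X)_+\,d\nu$. By (3), $H$ is positive, strictly convex and superlinear, and $H'(t)=\nu\{X\ge-t\}$. Hence $H(t)/t$ has a minimizer $t_*>0$, and
$$H'(t_*)=H(t_*)/t_*=(8\pi)^{k/2}C_k^k.\tag{4}$$

**Lemma A.1.** $(2\pi(k+1))^{-1/2}\le C_k^k\le1$.

*Proof.* The inequality $(1+x)_+\le e^x$ gives $H(4)/4\le\int e^{X/4}d\nu=(8\pi)^{k/2}$. In the other direction, the duplication formula gives
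$$C_k^k\ge(8\pi)^{-k/2}H'(0)=\frac{\Gamma((k+1)/2)}{2\sqrt\pi\,\Gamma(k/2+1)}.$$
Now use $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$. ∎

Set $\mathbf a=Z^\top\mathbf v$. By Jensen's inequality and admissibility,
$$\exp(\mathbb E_{\mathsf Q}Y)\le p^{-1}\,\mathbb Ee^Y\tag{5}$$
for every integrable function $Y$ of $Z$. Take $Y=-\theta\|\mathbf a\|^2$ with $1+2\theta=ep^{-2/k}$. The right side equals $e^{-k/2}$, so $\mathbb E_{\mathsf Q}\|\mathbf a\|^2\ge k/(2\theta)\ge kq$.

It remains to bound $-\mathbb E_{\mathsf Q}\langle\mathbf a,\boldsymbol\xi\rangle$ from above. Replacing $\mathbf v$ by $-\mathbf v$ then gives the absolute value.

**Case (i).** We may assume $\epsilon>0$, since otherwise $\boldsymbol\xi=0$. The entries of $\boldsymbol\xi$ are $\phi(\mathbf z_j)$, where $\mathbf z_j$ are the columns of $Z$ and
$$\phi(\mathbf z)=\operatorname{TrMn}_\beta\{\langle\nabla F_i-\nabla F,\mathbf z\rangle:i\in[m]\}.$$

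Consider $m$ numbers with mean zero and mean square $s^2$. By Cauchy–Schwarz, the average of any $n$ of them has absolute value at most $s\sqrt{(m-n)/n}$. The trimmed mean lies between the averages of the smallest and the largest $(1-\beta)m$ numbers. Therefore, as in [5],
$$\phi(\mathbf z)^2\le\frac\beta{1-\beta}\,\mathbf z^\top\Sigma\mathbf z.\tag{6}$$
Moreover, $\phi$ is continuous and piecewise linear, and each piece averages $(1-2\beta)m$ terms. The same estimate shows that $\phi$ is Lipschitz with constant $\ell=G\sqrt{2\beta/(1-2\beta)}$.

Write $\mathbf z_j=a_j\mathbf v+\mathbf z_j'$ and set $b_j=-\phi(\mathbf z_j')/\epsilon$. Then
$$-\langle\mathbf a,\boldsymbol\xi\rangle\le\epsilon\langle\mathbf a,\mathbf b\rangle+\ell\|\mathbf a\|^2.\tag{7}$$
Under the Gaussian law, $\mathbf a$ and $\mathbf b$ are independent. Diagonalizing the compression of $\Sigma$ to $\mathbf v^\perp$ in (6) gives $\|\mathbf b\|^2\le\sum_j\theta_jW_j$, where $W_j\sim\chi_k^2$, $\theta_j\ge0$ and $\sum_j\theta_j\le1$. By convexity and monotonicity,
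$$\mathbb E(t_*+\|\mathbf b\|^2)^{k/2+1}\le\mathbb E(t_*+W)^{k/2+1}.$$

Let $\gamma=C_kp^{-1/k}$. The Gaussian density of $2\gamma\mathbf a$ is at most $(8\pi)^{-k/2}\gamma^{-k}$. Thus (3) and (4) imply
$$
t_*+\mathbb E_{\mathsf Q}X(2\gamma\mathbf a,\mathbf b)\le\frac1p\,\mathbb E\big(t_*+X(2\gamma\mathbf a,\mathbf b)\big)_+\le\frac{H(t_*)}{p\,(8\pi)^{k/2}\gamma^k}=t_*.
$$
By (2), $\mathbb E_{\mathsf Q}\langle\mathbf a,\mathbf b\rangle\le\gamma\,\mathbb E_{\mathsf Q}\|\mathbf a\|^2$. Substituting this into (7) proves (i).

**Case (ii).** Put $M=\frac1k\mathbb E_{\mathsf Q}ZZ^\top$ and $t=2p^{-1/k}$. We claim that $\lambda_{\max}(M)\le t^2\lambda_{\min}(M)$. This is immediate if $d=1$.

Otherwise, take orthonormal eigenvectors $\mathbf v_+,\mathbf v_-$ for these two eigenvalues, and let
$$Y=\frac{t^2-1}{4t^2}\left(\|Z^\top\mathbf v_+\|^2-t^2\|Z^\top\mathbf v_-\|^2\right).$$
Then $\mathbb Ee^Y=((t+1/t)/2)^{-k}\le p$. By (5), $\mathbb E_{\mathsf Q}Y\le0$, which is the claim.

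Robustness gives $\|\boldsymbol\xi\|^2\le\kappa\operatorname{tr}(Z^\top\Sigma Z)$ for all Byzantine reports. Hence
$$\mathbb E_{\mathsf Q}\|\boldsymbol\xi\|^2\le k\kappa G^2\lambda_{\max}(M)\le\kappa G^2t^2\,\mathbb E_{\mathsf Q}\|\mathbf a\|^2.$$
Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Theorem 4.4

Write $\mathbf g=\nabla F(\mathbf w)$. In case (i), let $\kappa=\beta/(1-\beta)$, as in (6). In both cases,
$$\|\hat{\mathbf g}\|^2\le\frac2{k^2}\|Z\|^2\operatorname{tr}(Z^\top SZ),\qquad S=\mathbf g\mathbf g^\top+\kappa\Sigma,\qquad\operatorname{tr}S\le\|\mathbf g\|^2+\Delta^2.$$

If $Y\ge0$ is a 1-Lipschitz function of the entries of $Z$, Gaussian concentration gives
$$\mathsf Q(Y>\mathbb EY+s)\le\min(1,p^{-1}e^{-s^2/2}).$$
Therefore $(\mathbb E_{\mathsf Q}Y^4)^{1/2}=O((\mathbb EY)^2+1+\log(1/p))$. Apply this to $\|Z\|$ and, if $S\ne0$, to $(\operatorname{tr}(Z^\top SZ)/\operatorname{tr}S)^{1/2}$. Their Gaussian means are at most $\sqrt d+\sqrt k$ and $\sqrt k$. By Cauchy–Schwarz,
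$$\mathbb E_{\mathsf Q}\|\hat{\mathbf g}\|^2\le\tau(\|\mathbf g\|^2+\Delta^2).\tag{8}$$

Let $x=F(\mathbf w)-F(\mathbf w^*)$, so that $2\lambda x\le\|\mathbf g\|^2\le2Lx$. Define
$$a=\frac{\Delta}{\sqrt{2\lambda}},\qquad U(\mathbf w)=(\sqrt x-a)_+^2.$$
The gradient of $U$ is locally Lipschitz. It equals $(1-a/\sqrt x)\mathbf g$ where $U>0$, and vanishes elsewhere. Along any unit-speed line, the second derivative of $U$ on $\{U>0\}$ is almost everywhere at most
$$\left(1-\frac a{\sqrt x}\right)L+\frac a{2x^{3/2}}\,2Lx=L.$$
Thus $U$ satisfies the descent lemma with constant $L$.

If $U>0$, then $\|\mathbf g\|\ge\sqrt{2\lambda x}>\Delta$. Theorem 4.3 with $\mathbf v=\mathbf g/\|\mathbf g\|$ yields
$$\mathbb E_{\mathsf Q}\langle\nabla U,\hat{\mathbf g}\rangle\ge\left(1-\frac a{\sqrt x}\right)q\|\mathbf g\|(\|\mathbf g\|-\Delta)\ge2\lambda qU.$$
The resulting bound also holds when $U=0$. Since $x\le2U+2a^2$, the right side of (8) is at most $\tau(4LU+3L\Delta^2/\lambda)$. For $\eta\le\eta_0$, we obtain
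$$\mathbb EU(\mathbf w^{t+1})\le(1-\eta\lambda q)\,\mathbb EU(\mathbf w^t)+\frac{3\eta^2\tau L^2\Delta^2}{2\lambda}.$$
Iterating gives
$$\mathbb EU(\mathbf w^T)\le(1-\eta\lambda q)^T\,\frac L2\|\mathbf w^0-\mathbf w^*\|^2+\frac{3\eta\Delta^2}{4\eta_0\lambda}.$$
Finally, use $\|\mathbf w-\mathbf w^*\|\le\sqrt{2x/\lambda}\le\Delta/\lambda+\sqrt{2U/\lambda}$ and Jensen's inequality. ∎

### A.3 Proof of Theorem 4.6

We need two lemmas. The first turns a favorable drift into control of the trajectory.

**Lemma A.2.** Let $\mathcal C$ be either $\{\mathbf0\}$ or a circle of radius greater than $2\delta$, and put $D=\operatorname{dist}(\cdot,\mathcal C)$. Take a polygonal path from $\mathbf y_0$ to $\mathbf y$, where $\mathbf w^0-\mathbf y_0\in\mathcal C$.

Suppose there are $c,K>0$ with the following property. Whenever $\mathbf y'$ lies on the path and $D(\mathbf w-\mathbf y')\le\delta$, some $p$-admissible law at $\mathbf w$ gives $\|\hat{\mathbf g}\|\le K$ almost surely and, if $D(\mathbf w-\mathbf y')>0$,
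$$\mathbb E_{\mathsf Q}\langle\nabla D(\mathbf w-\mathbf y'),\hat{\mathbf g}\rangle\ge c.$$
Then the model can be held within $\delta$ of $\mathbf y+\mathcal C$, in the sense of Definition 4.5.

*Proof.* Move $\mathbf y_t$ along the path by arc length $\eta c/2$ per step, stopping at $\mathbf y$. This takes $O(1/\eta)$ steps. Put $D_t=D(\mathbf w^t-\mathbf y_t)$, and use the given laws until the first time $N$ with $D_N>\delta$.

Before then, $|D_{t+1}-D_t|\le\eta K'$, where $K'=K+c$. The Hessian of $D$ is bounded on $\{\delta/4\le D\le2\delta\}$. For small $\eta$, the conditional mean increment when $D_t\ge\delta/2$ is therefore at most
$$-\eta c+\eta c/2+O(\eta^2)\le-\eta c/4.$$

Let $\theta=c/(2\eta K'^2)$. By Hoeffding's lemma, $e^{\theta D_t}$ does not increase in conditional expectation at these steps. If $D_t<\delta/2$, then $e^{\theta D_{t+1}}\le3e^{\theta\delta/2}$. Consequently,
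$$e^{\theta\delta}\,\mathbb P(N\le T)\le\mathbb Ee^{\theta D_{\min(N,T)}}\le1+3Te^{\theta\delta/2}.$$
Take $T=\lfloor e^{\theta\delta/4}\rfloor$. ∎

The second lemma shows that the estimate in Appendix A.1 is asymptotically attained.

**Lemma A.3.** Fix $\delta\in(0,1)$ and let $\gamma=(1-\delta)C_kp^{-1/k}$. Let $\mathbf a,\mathbf b$ be independent standard Gaussian vectors in $\mathbb R^k$. For all sufficiently small $p$, there is a bounded set $E$ such that
$$\mathbb P((\mathbf a,\mathbf b)\in E)>p,\qquad\mathbb E\big[\langle\mathbf a,\mathbf b\rangle-\gamma\|\mathbf a\|^2\,\big|\,(\mathbf a,\mathbf b)\in E\big]>0.$$

*Proof.* We have $\int_{\{X\ge-t\}}X\,d\nu=H(t)-tH'(t)$. This expression is strictly decreasing for $t>0$ and vanishes at $t_*$. Choose $t<t_*$ close to $t_*$, and then $K$ large. The bounded set $\mathcal S=\{X\ge-t,\ \|\mathbf b\|\le K\}$ then satisfies
$$\int_{\mathcal S}X\,d\nu>0,\qquad\nu(\mathcal S)>(1-\delta)^kH'(t_*).$$
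As $p\to0$, the density of $(2\gamma\mathbf a,\mathbf b)$ with respect to $\nu$ is $(1-o(1))(8\pi)^{-k/2}\gamma^{-k}$, uniformly on $\mathcal S$. By (2) and (4), we may take $E=\{(\mathbf a,\mathbf b):(2\gamma\mathbf a,\mathbf b)\in\mathcal S\}$. ∎

**Construction of the losses.** Choose $0<\delta<\min(1/8,\zeta/2)$ so small that
$$\frac{(1+\delta)^2(1-\zeta)}{1-4\delta}<1-\delta.\tag{9}$$
Let $\psi$ be smooth and 1-periodic, supported in $(0,\beta)$ modulo 1, with
$$\int_0^1\psi=1,\qquad0\le\psi\le(1+\delta)/\beta.$$
Let $h$ be a periodic primitive of $1-\psi$. Take a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[1-\delta,1+\delta]$ and supported in $[1-2\delta,1+2\delta]$.

Use polar coordinates $(r,\varphi)$ for the first two coordinates of $\mathbf w$, with unit vectors $\mathbf e_r,\mathbf e_\varphi$. For a positive integer $n$, define the smooth functions
$$P_i(\mathbf w)=\frac{2\pi}n\,\chi(r)\,h(t_i),\qquad t_i=\frac{n\varphi}{2\pi}-\frac im.$$
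Their gradients are
$$\nabla P_i=\frac{\chi(r)}r\,(1-\psi(t_i))\,\mathbf e_\varphi+\frac{2\pi}n\,\chi'(r)\,h(t_i)\,\mathbf e_r.$$

At most $\beta m$ of the numbers $\psi(t_i)$ are nonzero. Since variance is convex and $\beta<1/2$, their variance is at most $(1+\delta)^2(1-\beta)/\beta$. The heterogeneity of the $\nabla P_i$ is therefore at most
$$\frac{1+\delta}{1-2\delta}\sqrt{\frac{1-\beta}\beta}+O(1/n),$$
uniformly in $\mathbf w$. Set $\lambda'=(1+\delta)\lambda$, $\epsilon'=(1-4\delta)\epsilon$, and
$$F_i(\mathbf w)=\frac{\lambda'}2\|\mathbf w\|^2+\epsilon'\rho\,P_i(\mathbf w/\rho).$$

Because $(1-4\delta)(1+\delta)<1-2\delta$, Assumption 4.1 holds for large $n$, whatever the value of $\rho$. Fix such an $n$. Then choose $\rho$ so large that the Hessian of the second term has norm at most $\delta\lambda$. That term vanishes near the origin, which proves part 1.

**The selector.** Let $\mathcal C$ be the circle of radius $\rho$ about the origin in the first coordinate plane, and take $\mathbf w^0\in\mathcal C$. We apply Lemma A.2 to the segment from $\mathbf0$ to $\mathbf y$, with tube radius $\delta\rho$.

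At every relevant $\mathbf w$, we have $|r-\rho|\le\delta\rho$ and $\|\mathbf w\|\le\|\mathbf y\|+2\rho$. At least $(1-\beta)m$ clients there have the gradient
$$\mathbf V=\lambda'\mathbf w+\epsilon'\frac\rho r\,\mathbf e_\varphi.$$
Resilience therefore forces $\hat{\mathbf g}=\frac1kZZ^\top\mathbf V$.

If $D(\mathbf w-\mathbf y')=0$, it suffices to condition on a large enough bound for $\|Z\|$. Otherwise, let $\mathbf u=\nabla D(\mathbf w-\mathbf y')$. This unit vector is orthogonal to $\mathbf e_\varphi$, and so is $\mathbf w$. Hence
$$s:=\|\mathbf V-\langle\mathbf V,\mathbf u\rangle\mathbf u\|\ge\frac{\epsilon'}{1+\delta},\qquad|\langle\mathbf V,\mathbf u\rangle|\le\lambda'(\|\mathbf y\|+2\rho).$$
By (9), for all sufficiently small $p$ we have $|\langle\mathbf V,\mathbf u\rangle|\le\gamma s$, with $\gamma$ as in Lemma A.3. The threshold on $p$ is uniform over the permitted targets.

Put $\mathbf v=\mathbf V/\|\mathbf V\|$ and write $\|\mathbf V\|\mathbf u=\langle\mathbf V,\mathbf u\rangle\mathbf v+s\mathbf v'$, where $\mathbf v'\perp\mathbf v$ is a unit vector. The vectors $\mathbf a=Z^\top\mathbf v$ and $\mathbf b=Z^\top\mathbf v'$ are independent standard Gaussians, and
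$$k\langle\mathbf u,\hat{\mathbf g}\rangle=\langle\mathbf V,\mathbf u\rangle\|\mathbf a\|^2+s\langle\mathbf a,\mathbf b\rangle\ge s\big(\langle\mathbf a,\mathbf b\rangle-\gamma\|\mathbf a\|^2\big).$$

Accept a draw when $(\mathbf a,\mathbf b)\in E$ and the part of $Z$ orthogonal to $\mathbf v,\mathbf v'$ has norm at most a large constant. The second condition is independent of the first, and the constant can be chosen so that the acceptance probability is at least $p$.

Under the accepted law, $\hat{\mathbf g}$ is uniformly bounded. By Lemma A.3, $\mathbb E_{\mathsf Q}\langle\mathbf u,\hat{\mathbf g}\rangle$ is uniformly positive. Lemma A.2 now holds the model within $\delta\rho$ of $\mathbf y+\mathcal C$, and hence within $2\rho$ of $\mathbf y$. ∎

### A.4 Proofs of Theorem 4.7 and Corollary 4.8

Fix a point where $J$ has rank $m$, and a unit vector $\mathbf u$. Decompose
$$\mathbf u=J\boldsymbol\theta+\mathbf u_\perp,\qquad J^\top\mathbf u_\perp=0.$$
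Let $i$ maximize $|\theta_i|$, and choose $\mathbf a\in\mathbb R^k$ with $\|\mathbf a\|=\sigma_m$. With $\operatorname{sign}(0)=1$, set
$$\mathbf s_i^*=2m\operatorname{sign}(\theta_i)\,\mathbf a,\qquad\mathbf s_j^*=\mathbf a\quad(j\ne i).$$
Let $E$ be the event that $\|\mathbf s_j-\mathbf s_j^*\|\le\sigma_m/(8(1+\sqrt\kappa))$ for all $j$.

The report matrix $Z^\top J$ has $k$ independent rows with law $N(0,J^\top J)$. Its density on $E$ is at least
$$(2\pi)^{-mk/2}\,e^{-m(2m+1)^2/2}\prod_j\sigma_j^{-k}.$$
The volume of $E$ in report space is a constant multiple of $\sigma_m^{mk}$. Thus $\mathbb P(E)\ge c_1\omega^k$ for some $c_1=c_1(m,k,\kappa)>0$.

On $E$, apply robustness to a set of $(1-\beta)m$ clients excluding $i$. This gives $\|R-\mathbf a\|\le\sigma_m/8$. The vector $\sum_j\theta_j\mathbf s_j^*$ is a multiple of $\mathbf a$ with coefficient at least $m|\theta_i|$. It differs from $\sum_j\theta_j\mathbf s_j$ by at most $m|\theta_i|\sigma_m/8$. Therefore
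$$\Big\langle R,\sum_j\theta_j\mathbf s_j\Big\rangle\ge m|\theta_i|\sigma_m^2\left(\frac78-\frac9{64}\right)\ge\frac{\sigma_m^2}{2\sigma_1}\|J\boldsymbol\theta\|.$$

The vector $Z^\top\mathbf u_\perp$ is independent of the reports. Conditionally on reports in $E$, with probability at least $0.15$,
$$\langle R,Z^\top\mathbf u_\perp\rangle\ge\|R\|\,\|\mathbf u_\perp\|\ge\frac{\sigma_m}2\|\mathbf u_\perp\|.$$
Since $\|J\boldsymbol\theta\|+\|\mathbf u_\perp\|\ge1$, adding the two estimates yields
$$\mathbb P\left(\langle\mathbf u,\hat{\mathbf g}\rangle\ge\frac{\sigma_m^2}{2k\sigma_1}\right)\ge0.15\,c_1\omega^k.\tag{10}$$

Shrink $\delta$ so that $J$ has rank $m$ and $\omega\ge\omega_0/2$ on the closed $\delta$-neighborhood of the path. On this compact set, $\sigma_m^2/(2k\sigma_1)$ is at least some $c_2>0$. Robustness also gives $\|R\|\le(1+\sqrt\kappa)\max_j\|\mathbf s_j\|$, so $\mathbb P(\|\hat{\mathbf g}\|>K)\to0$ uniformly there as $K\to\infty$.

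For large $K$, (10) shows that the event
$$\{\langle\mathbf u,\hat{\mathbf g}\rangle\ge c_2,\ \|\hat{\mathbf g}\|\le K\}$$
has probability at least $0.1\,c_12^{-k}\omega_0^k$. Accept on this event, and apply Lemma A.2 with $\mathcal C=\{\mathbf0\}$. This proves Theorem 4.7. ∎

For Corollary 4.8(a), adding linear functions replaces $J$ by $J+A$ for a constant matrix $A\in\mathbb R^{d\times m}$. The rank drops on the segment from $\mathbf w^0$ to $\mathbf y$ only if $A=B-J(\mathbf w)$, with $\operatorname{rank}B<m$ and $\mathbf w$ on that segment. These matrices form a Lipschitz image of a set of dimension at most $(m-1)(d+1)+1<md$, so they have measure zero. For every other $A$, compactness gives $\omega_0>0$.

For part (b), write $J_r=J(\mathbf w^0+r\mathbf v)=J_0+r\mathbf v\mathbf1^\top$. By linear independence and the singular value inequalities for a rank-one perturbation,
$$\sigma_m(J_r)\ge\sigma_m\big((I-\mathbf v\mathbf v^\top)J_0\big)>0,\qquad\sigma_2(J_r)\le\|J_0\|,\qquad\sigma_1(J_r)\le\|J_0\|+r\sqrt m.$$
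Hence $\omega\ge c_3/(1+r)$ along the segment to $\mathbf w^0+r\mathbf v$, where $c_3>0$ is independent of $r$. Theorem 4.7 gives the claim. ∎

### A.5 Proof of Proposition 4.9

Integrate the gradients along the segment from $\mathbf w^t$ to $\mathbf w^s$. By Jensen's inequality and Assumption 4.1, the honest differences $\ell_i^s-\ell_i^t$ have variance at most $G^2\|\mathbf w^s-\mathbf w^t\|^2$.

Write $\mathcal E_t=\mathcal E(\mathbf w^t)$. Strong convexity gives $\|\mathbf w^t-\mathbf w^*\|\le\mathcal E_t$. If $s$ beats $t$, robustness therefore implies
$$\frac\lambda2(\mathcal E_s^2-\mathcal E_t^2)=F(\mathbf w^s)-F(\mathbf w^t)\le\sqrt\kappa\,G\,(\mathcal E_s+\mathcal E_t),$$
and so $\mathcal E_s\le\mathcal E_t+2\sqrt\kappa\,G/\lambda$.

The trimmed mean is odd, so the comparisons form a tournament. The index $\hat t$ reaches every other index through at most two wins. Otherwise, some index would beat both $\hat t$ and everything that $\hat t$ beats, and would have more wins. Applying the preceding inequality at most twice proves the proposition. ∎
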